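# Graph Preserving Label Decomposition and the LP Relaxation: a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the lower bound that Graph Preserving Label Decomposition (GPLD) gives for a discrete Markov random field (MRF) with selfish potentials. Vetrov and Osokin state that this bound always equals the value of the standard LP relaxation. In that generality the statement is false, already for one edge and two labels. We prove it whenever no edge attracts one label while repelling another, and show that no weaker condition on the pairwise potentials suffices. The proof needs only LP duality and one exchange of mass among four entries of a matrix. It also covers global linear constraints. Finally, we show that additional multipliers restore the equality for all selfish potentials.

## 1 Introduction

Many algorithms for MAP inference in MRFs split the energy into tractable parts and maximize the resulting lower bound. A basic question about any such algorithm is how its best bound compares with the standard LP relaxation.

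Consider a finite undirected graph $G=(\mathcal V,\mathcal E)$ whose nodes take labels $t_j\in\{1,\dots,P\}$. For *selfish* pairwise potentials [11], the inference problem is

$$\sum_{j\in\mathcal V}\theta_{jt_j}+\sum_{(i,j)\in\mathcal E}C_{ij,t_i}\,\delta_{t_it_j}\to\min_t, \tag{1}$$

where $\delta$ is the Kronecker symbol and $\theta_{jp}$, $C_{ij,p}$ are arbitrary real numbers. We call an edge *attractive* if $C_{ij,p}\le0$ for all $p$, *repulsive* if $C_{ij,p}\ge0$ for all $p$, and *mixed* if it is neither.

Decompositions into trees attain the LP bound [12, 5]. One can instead keep the graph and form one binary subproblem per label. When all edges are attractive, Osokin, Vetrov and Kolmogorov [9] proved that this also attains the LP bound, passing through the relaxation of Kleinberg and Tardos [4]; see also [6, Appendix A.1]. Vetrov and Osokin [11] extended the construction to arbitrary signs under the name GPLD. Their Theorem 1 asserts the same equality for every energy (1). Its proof is a sketch that relies on an algorithm, not given there, for constructing the pairwise LP variables. Their later paper [8, Appendix B] analyzes an analogous bound for more general potentials. We have not compared our statements with that analysis and claim no priority over it.

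**Theorem 1 of [11] cannot be proved as printed, because mixed edges give counterexamples.** We prove it for all models without mixed edges. These are exactly the pairwise potentials for which it holds regardless of the unary terms. They allow any combination of attractive and repulsive edges with label-dependent weights, and include the signed Potts models used in the experiments of [11].

The proof replaces the construction of pairwise variables by an extremal choice: on each edge, take a feasible matrix of largest or smallest trace. One exchange step handles both signs. No algorithm, half-integrality property or lemma of [11] is needed.

Section 2 contains the counterexample and the whole proof. Section 3 adds global constraints. Section 4 shows that the hypothesis is necessary and modifies the bound to handle mixed edges.

## 2 Graph Preserving Label Decomposition

### 2.1 The two lower bounds

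Both bounds use the linear objective

$$E(Y,Z)=\sum_{j\in\mathcal V}\sum_{p=1}^P\theta_{jp}y_{jp}+\sum_{(i,j)\in\mathcal E}\sum_{p=1}^P C_{ij,p}z_{ij,pp}. \tag{2}$$

A *coupling* of probability vectors $a,b\in\mathbb R^P$ is a nonnegative $P\times P$ matrix with row sums $a$ and column sums $b$. The standard LP relaxation minimizes (2) over probability vectors $y_j=(y_{jp})_p$ at the nodes and couplings $(z_{ij,pq})_{p,q}$ of $y_i$ and $y_j$ at the edges. Denote its value by $E_{\mathrm{LP}}$.

GPLD uses only the variables $y_{jp}$ and $z_{ij,pp}$. They range over the polytope $\mathcal Q$ defined by

$$0\le y_{jp}\le1,\qquad \max(0,\,y_{ip}+y_{jp}-1)\le z_{ij,pp}\le\min(y_{ip},y_{jp}). \tag{3}$$

Let $\mathcal G=\{Y\mid\sum_p y_{jp}=1\text{ for all }j\}$. The GPLD bound [11, eq. (14)] is the maximum over $\Lambda\in\mathbb R^{\mathcal V}$ of

$$\Phi(\Lambda)=\min_{(Y,Z)\in\mathcal Q}\Big\{E(Y,Z)+\sum_{j\in\mathcal V}\lambda_j\Big(\sum_{p=1}^Py_{jp}-1\Big)\Big\}. \tag{4}$$

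This minimization splits by label. Each part is the LP relaxation of a binary problem on $G$ and can be solved by quadratic pseudo-Boolean optimization (QPBO) [2].

The only outside result our proofs use is strong LP duality [1], in the following form. Let $X$ be a polytope, $f$ an affine function and $g,h$ affine maps. If the problem on the right is feasible, then

$$\max_{\lambda,\ \kappa\ge0}\ \min_{x\in X}\big\{f(x)+\lambda^{\top}g(x)+\kappa^{\top}h(x)\big\}=\min\{f(x)\mid x\in X,\ g(x)=0,\ h(x)\le0\}, \tag{5}$$

where $\lambda$ is unrestricted and the maximum is attained. In particular,

$$\max_\Lambda\Phi(\Lambda)=\min\{E(Y,Z)\mid (Y,Z)\in\mathcal Q,\ Y\in\mathcal G\}. \tag{6}$$

### 2.2 Reduction to couplings of extreme trace

Problem (6) and the LP relaxation allow the same values of $Y$, so we can compare them one edge at a time. The couplings of $a$ and $b$ form a compact set containing $ab^\top$. Hence couplings of largest and of smallest trace exist.

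**Lemma 1** *Every coupling $z$ of $a$ and $b$ satisfies*

$$\max(0,\,a_p+b_p-1)\le z_{pp}\le\min(a_p,b_p),\qquad p=1,\dots,P. \tag{7}$$

*A coupling of largest trace attains all the upper bounds. A coupling of smallest trace attains all the lower bounds.*

*Proof.* Fix $p$. The bounds (7) say that the following four numbers are nonnegative:

$$z_{pp},\qquad \sum_{q,r\ne p}z_{qr}=1-a_p-b_p+z_{pp},\qquad \sum_{r\ne p}z_{pr}=a_p-z_{pp},\qquad \sum_{q\ne p}z_{qp}=b_p-z_{pp}.$$

For $q,r\ne p$, possibly equal, let $D$ be the matrix with $+1$ at $(p,p)$ and $(q,r)$, with $-1$ at $(p,r)$ and $(q,p)$, and with zeros elsewhere. Its row and column sums vanish and its trace is positive.

If the upper bound is strict, then $z_{pr},z_{qp}>0$ for some $q,r\ne p$. For small $\varepsilon>0$, the matrix $z+\varepsilon D$ is then a coupling of larger trace.

If the lower bound is strict, then $z_{pp},z_{qr}>0$ for some $q,r\ne p$. For small $\varepsilon>0$, the matrix $z-\varepsilon D$ is then a coupling of smaller trace. ∎

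The ingredients of this lemma are classical. The inequalities (7) are the Fréchet bounds, and a matrix attaining the upper ones is a maximal coupling [7]. The move $D$ is the usual interchange for matrices with given row and column sums, as in [10]. The lemma can also be deduced from the description of all possible diagonals by Erdős and Minc [3].

### 2.3 Equality with the LP relaxation bound

We first show that a hypothesis is needed.

**Counterexample.** Take a single edge $(i,j)$, two labels, and

$$\theta_{i1}=\theta_{j1}=1,\qquad\theta_{i2}=\theta_{j2}=0,\qquad C_{ij,1}=-1,\qquad C_{ij,2}=1.$$

Omitting the edge index, every feasible point of the LP relaxation has

$$E=(z_{11}+z_{12})+(z_{11}+z_{21})-z_{11}+z_{22}=1.$$

However, $\mathcal Q$ contains the point with all four $y$-variables equal to $\frac12$, with $z_{11}=\frac12$ and $z_{22}=0$. Its energy is $\frac12$, and the multiplier terms in (4) vanish there. Thus $\Phi(\Lambda)\le\frac12<1=E_{\mathrm{LP}}$ for every $\Lambda$. At this point the sketch in [11] would require a coupling of $(\frac12,\frac12)$ with itself whose diagonal is $(\frac12,0)$, and none exists.

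**Theorem 1** *For all selfish potentials, $\max_\Lambda\Phi(\Lambda)\le E_{\mathrm{LP}}$. If no edge is mixed, then $\max_\Lambda\Phi(\Lambda)=E_{\mathrm{LP}}$.*

*Proof.* By (7), deleting the off-diagonal variables from a feasible point of the LP relaxation gives a feasible point of (6) with the same energy. This proves the inequality.

Now suppose no edge is mixed, and let $(Y,Z)$ be optimal in (6). Keep $Y$. On each attractive edge choose a coupling of $y_i$ and $y_j$ of largest trace, and on each remaining edge choose one of smallest trace. The result is feasible for the LP relaxation. By Lemma 1, each $z_{ij,pp}$ has moved to an end of its interval (3) at which $C_{ij,p}z_{ij,pp}$ is smallest. No term of (2) has increased, so $E_{\mathrm{LP}}\le\max_\Lambda\Phi(\Lambda)$. ∎

## 3 Global constraints

Suppose $Y$ must also satisfy

$$\sum_{j,p}w^m_{jp}y_{jp}=c^m\quad(m=1,\dots,M),\qquad\sum_{j,p}v^k_{jp}y_{jp}\le d^k\quad(k=1,\dots,K), \tag{8}$$

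and that some nonnegative $Y\in\mathcal G$ does so. Define $\Phi(\Lambda,\mu,\kappa)$ by adding

$$\sum_m\mu_m\Big(\sum_{j,p}w^m_{jp}y_{jp}-c^m\Big)+\sum_k\kappa_k\Big(\sum_{j,p}v^k_{jp}y_{jp}-d^k\Big)$$

inside the braces in (4). The following is the corrected form of Theorem 2 of [11].

**Theorem 2** *If no edge is mixed, the maximum of $\Phi(\Lambda,\mu,\kappa)$ over $\Lambda$, $\mu$ and $\kappa\ge0$ equals the value of the LP relaxation with the constraints* (8) *added.*

*Proof.* By (5), this maximum is the value of problem (6) with (8) added. Both conversions in the proof of Theorem 1 leave $Y$ unchanged, so both preserve (8). ∎

## 4 Mixed edges and discussion

**Necessity of the hypothesis.** A single mixed edge breaks the equality for suitable unary terms, whatever the rest of the model is.

**Proposition 1** *Fix $G$, $P$ and the coefficients $C_{ij,p}$. If some edge is mixed, there are unary potentials for which $\max_\Lambda\Phi(\Lambda)<E_{\mathrm{LP}}$.*

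*Proof.* Renumber the labels so that some edge $(i,j)$ has $C_{ij,1}=-\alpha<0$ and $C_{ij,2}=\beta>0$. Let $Y^*$ assign the vector $(\frac12,\frac12,0,\dots,0)$ to every node.

Apply (5) with $X$ the feasible set of the LP relaxation, $f$ the pairwise part of (2), and $g=Y-Y^*$. Take the optimal multipliers as the unary potentials $\theta$. Then (5) reads

$$E_{\mathrm{LP}}-\theta^\top Y^*=\min\{f(Y^*,Z)\mid (Y^*,Z)\in X\},$$

so the LP relaxation has an optimal point with $Y=Y^*$.

At this point the row and column sums force $z_{ij,11}=z_{ij,22}=s$ for some $s\in[0,\frac12]$. Delete all off-diagonal variables and replace these two entries by $\frac12$ and $0$, respectively. The result is feasible for (6), and the energy has dropped by $\alpha(\frac12-s)+\beta s\ge\frac12\min(\alpha,\beta)>0$. ∎

**Recovering the LP bound for all selfish potentials.** For each mixed edge and each label $p$, consider the inequality

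$$h_{ij,p}(Y,Z):=y_{ip}+y_{jp}-z_{ij,pp}+\sum_{q\ne p}z_{ij,qq}-1\le0. \tag{9}$$

This is the condition of Erdős and Minc [3]; we derive what we need about it from Lemma 1. Define $\Psi(\Lambda,\nu)$ by adding $\sum\nu_{ij,p}h_{ij,p}(Y,Z)$ inside the braces in (4). The added terms are affine and $\mathcal Q$ is unchanged. Evaluating $\Psi$ therefore still amounts to $P$ QPBO problems on $G$.

**Theorem 3** *For all selfish potentials, the maximum of $\Psi(\Lambda,\nu)$ over $\Lambda$ and $\nu\ge0$ equals $E_{\mathrm{LP}}$.*

*Proof.* By (5), this maximum is the value of (6) with (9) added. Every coupling $z$ of $a$ and $b$ satisfies (9), because

$$\sum_{q\ne p}z_{qq}\le\sum_{q,r\ne p}z_{qr}=1-a_p-b_p+z_{pp}.$$

Together with (7), this shows that the value is at most $E_{\mathrm{LP}}$.

Conversely, take an optimal point of (6) with (9) added, and treat the edges that are not mixed as in Theorem 1. On a mixed edge put $u_p=z_{ij,pp}$ and $T=1-\sum_pu_p$. It suffices to find a coupling of $y_i$ and $y_j$ with diagonal $u$.

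By (3), the vectors $u$, $y_i-u$ and $y_j-u$ are nonnegative, and the last two each sum to $T$. If $T=0$, take $\operatorname{diag}(u)$. Otherwise $a=(y_i-u)/T$ and $b=(y_j-u)/T$ are probability vectors, and (9) says that $a_p+b_p\le1$ for all $p$. Lemma 1 gives a coupling $z'$ of $a$ and $b$ with zero diagonal. Then $\operatorname{diag}(u)+Tz'$ is the required coupling. ∎

This proof also keeps $Y$ fixed, so the constraints (8) can be added as in Theorem 2.

**Conclusion.** GPLD attains the LP bound for all unary potentials if and only if every edge is attractive or repulsive. On such an edge, a coupling of extreme trace is optimal for all labels at once. For a mixed edge, $P$ additional multipliers recover the LP bound while keeping the decomposition by labels.
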